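\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\Fbar}{\overline{\mathbb F}}
\newcommand{\K}{\mathbb K}
\newcommand{\CC}{\mathbb C}
\newcommand{\M}{\mathsf M}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathsf E}
\newcommand{\I}{\mathsf I}

\title{A Field-Size Threshold for Derivative B\'ezout Inversion\\
and Multipoint Evaluation in Algebraic Computation Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given distinct nodes $a_1,\ldots,a_m$, put $Z=\prod_i(X-a_i)$ and let $(s,t)$
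be the solution of least degree of $sZ+tZ'=1$.  Zeng showed that, generically
in characteristic zero, computing $(s,t)$ takes $\Omega(m\log m)$ nonscalar
operations and is equivalent to multipoint evaluation and to interpolation.
We determine how far these statements extend to nodes in $\F_q$.  Our model is
the nonuniform computation tree over $\Fbar_q$, with unit cost for nonscalar
operations and zero tests.  For all $q\ge m\ge2$, up to an additive $O(m)$,
the pair has complexity
\[
  \Theta\bigl(m\log(2\min\{m,q/m\})\bigr),
\]
while evaluation and interpolation have complexity $\Theta(m\log m)$.  In this
model the three problems therefore have the same order exactly when
$q\ge m^{1+\Omega(1)}$.  The lower bound holds for nodes from any $q$-element
subset of any field.  The separation does not depend on branching: in
characteristic $p$, a straight-line program over $\Fbar_q$ computes the pair
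with $O(q\log p+(m/p)\log q)$ nonscalar operations, which is $O(m\log\log m)$
when $q=p^p=O(m)$.  We also give an irreducible complex curve of node tuples
on which the pair takes $O(m)$ operations and the other two problems take
$\Omega(m\log m)$.
\end{abstract}

\section{Introduction}

Distinct elements $a_1,\ldots,a_m$ of a field determine the polynomial
$Z=\prod_i(X-a_i)$ and its \emph{canonical pair}, the unique solution of
\begin{equation}\label{eq:bezout}
  sZ+tZ'=1,\qquad \deg t<m,\quad \deg s<m-1.
\end{equation}
Zeng~\cite{Zeng} proved two results about computing this pair from the nodes,
both for generic straight-line programs in characteristic zero.  It needs
$m\log_2m-O(m)$ nonscalar operations.  Up to constant factors and the cost of
polynomial multiplication, it is also as hard as multipoint evaluation and
interpolation, which Bostan and Schost had shown to be
equivalent~\cite{BS04}.  Section~6 of~\cite{Zeng} observes that the pair is
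constant when the nodes exhaust $\F_q$, and leaves the case $m<q$ open.

A program for nodes in $\F_q$ has to be correct at finitely many points only.
It need not compute the intended rational functions, so the differentiation
argument and the generic degree bound both cease to apply.  We show that this
freedom lowers the order of the complexity precisely when $q=m^{1+o(1)}$.

There are three main results.
\begin{enumerate}[leftmargin=2.1em]
\item For nodes in any $q$-element subset of any field, computing the pair
  takes at least $m\log_2\min\{m,q/m\}-9m$ nonscalar operations and tests.
  The tests may be arbitrary, and the answer may be wrong on half of the
  inputs (Theorem~\ref{thm:lower}).
\item For nodes in $\F_q$, computation trees over $\Fbar_q$ with zero tests
  match this bound for all $q\ge m$, up to a constant factor and an additive
  $O(m)$.  Evaluation and interpolation keep the order $m\log m$ throughout
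  (Theorem~\ref{thm:main}).  When $q=O(m)$, the pair is thus easier by a
  factor of order at least $\log m$.
\item In characteristic $p$, an explicit program over $\Fbar_q$ without
  branching computes the pair with $O(q\log p+(m/p)\log q)$ nonscalar
  operations (Theorem~\ref{thm:slp}).  For $q=p^p$ and $m=\lceil q/2\rceil$,
  this replaces the classical $O(m\log m)$ of~\cite{BM74} by
  $O(m\log\log m)$.
\end{enumerate}
The same arguments show that the characteristic-zero equivalence does not
restrict to subvarieties in the nonscalar measure
(Corollary~\ref{cor:curve}).  They also give $O(m\log m)$ total operations in
$\Fbar_q$, without branching, whenever $q=O(m)$
(Proposition~\ref{prop:total}).

The closest earlier work is Strassen's adaptation~\cite{Str76} of his degree
bound~\cite{Str73} to finite fields; see also the
survey~\cite[Section~5]{Gri85}.  It gives nonlinear lower bounds for problems
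such as the elementary symmetric functions when the field is large compared
with the number of variables.  Our lower bounds follow his idea that a variety
of small degree cannot contain too many points of the graph, in a
dimension-counting form related to Sch\"onhage's~\cite{Sch76}.  We have not
been able to compare our ranges of $q$ with those of~\cite{Str76}, and we
claim no priority for finite-field lower bounds on symmetric functions,
evaluation or interpolation as such.  At the other extreme,
Mihailjuk~\cite{Mih79} computes the elementary symmetric functions with
linearly many operations over a fixed finite field, where the nodes cannot
stay distinct as $m$ grows.  To our knowledge the lower bound for the pair,
the matching upper bound, the branch-free program and the separations are new.

The finite-field upper bounds use constants from large extensions of $\F_q$
at unit cost, and the trees are nonuniform and may be exponentially large.
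They are statements about algebraic complexity and imply nothing about bit
complexity.  The lower bounds apply in particular to algorithms that stay
inside $\F_q$.

\section{Models and classical bounds}\label{sec:model}

\subsection{Programs and trees}

Throughout, $m\ge2$, logarithms are binary, and implied constants are
absolute.  A \emph{computation tree} over a field $\K$ is a finite rooted tree
with two kinds of internal vertices.  An arithmetic vertex applies
$+,-,\times$ or $/$ to inputs, earlier results or constants from $\K$.  A test
vertex branches two ways according to whether an available value is zero.
Each leaf lists the outputs.  The tree fails on an input that causes a
division by zero.  A \emph{straight-line program} (SLP) is a tree without
tests.

A multiplication or division is \emph{nonscalar} unless it is a multiplication
or division by a constant.  The \emph{cost} of a tree is the maximum, over its
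paths, of the number of nonscalar operations plus the number of tests.  A
\emph{total} count includes the remaining operations too.  We say that a tree
has \emph{arbitrary tests} if its test vertices may ask any yes-or-no question
about the input.

For a prime power $q\ge m$, let $\B_q(m)$ be the least cost of a tree over
$\Fbar_q$ that outputs the coefficients of $(s,t)$ for every tuple of distinct
nodes in $\F_q$.  Define $\E_q(m)$ in the same way for computing
$P(a_1),\ldots,P(a_m)$ from the nodes and the coefficients of a polynomial
$P\in\F_q[X]$ of degree less than $m$.  Define $\I_q(m)$ for recovering $P$
from the nodes and these values.

Over an infinite field, polynomials of degree less than $n$ can be multiplied
with $O(n)$ nonscalar operations by evaluation at constants.  By Newton
iteration, the same bound holds for division by a monic polynomial, and for
the exponential modulo $x^n$ when $1,\ldots,n-1$ are
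invertible~\cite{BK78,GG13}.  Subproduct trees~\cite{BM74} then give
\begin{equation}\label{eq:classical}
  \B_q(m),\ \E_q(m),\ \I_q(m)=O(m\log m);
\end{equation}
see~\cite[Section~2.2]{Zeng} for the pair.  Since $q\ge m$, constants from
$\F_q$ suffice for \eqref{eq:classical}, after each factor is cut into a
bounded number of pieces.  We write $\M_\K(n)$ for the total cost of
polynomial multiplication.  The FFT of radix two or three gives
$\M_{\Fbar_q}(n)=O(n\log n)$.

\subsection{Two properties of the canonical pair}

The reconstruction of $Z$ in~\cite{Zeng} assumes $\deg t=m-1$.  A slightly
weaker condition holds for most tuples in every characteristic.

\begin{lemma}\label{lem:degree}
Fix distinct $a_2,\ldots,a_m$ in any field.  At most $m-2$ values of $a_1$
outside $\{a_2,\ldots,a_m\}$ give $\deg t<m-2$.
\end{lemma}

\begin{proof}
Put $w_i=1/Z'(a_i)$.  By \eqref{eq:bezout} we have $t(a_i)=w_i$, so
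\[
 \frac tZ=\sum_i\frac{w_i^2}{X-a_i}
 =\frac{\tau_0}X+\frac{\tau_1}{X^2}+\cdots,
 \qquad \tau_l=\sum_iw_i^2a_i^l .
\]
If $\deg t<m-2$, then $\tau_0=\tau_1=0$.  For $j\ge2$ write
$w_j=u_j/(a_j-a_1)$, where $u_j\ne0$ does not depend on $a_1$.  Then
\[
 \tau_1-a_1\tau_0=\sum_{j=2}^m\frac{u_j^2}{a_j-a_1}.
\]
As a rational function of $a_1$, the right side is nonzero because it has a
pole at $a_2$.  Its numerator has degree at most $m-2$.
\end{proof}

\begin{lemma}\label{lem:complement}
For distinct nodes in $\F_q$, an SLP over $\Fbar_q$ obtains the pair from the
coefficients of $Z$ with $O(q)$ nonscalar operations.  Another does so with
$O(q\log q)$ total operations.
\end{lemma}

\begin{proof}
Compute $W=(X^q-X)/Z$ and divide with remainder, $W=UZ+R$.  Differentiating
$WZ=X^q-X$ gives $(W'+UZ')Z+RZ'=-1$.  Since $\deg R<m$, the canonical pair is
$(-W'-UZ',-R)$.  We have used one product and two divisions by a monic
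polynomial, all in degree at most $q$.
\end{proof}

\section{A lower bound on every finite set of nodes}\label{sec:lower}

In lower bounds we may enlarge $\K$, so we take it to be algebraically closed.
Call a finite set $Y\subset\K^N$ \emph{$d$-separated} if for each $y\in Y$
some polynomial of degree at most $d$ is nonzero at $y$ and zero on
$Y\setminus\{y\}$.

\begin{lemma}[Point count]\label{lem:count}
Let $V\subset\K^N$ be defined by $r$ equations of degree at most two.  Let
$Y\subset V$ be $d$-separated and contained in an open subset of $V$ of
dimension at most $n$.  Then
\[
  |Y|\le2^r\binom{d+n}{n}.
\]
\end{lemma}

\begin{proof}
We use two published facts, valid in every characteristic.  By the B\'ezout
inequality~\cite{Hei83}, the degrees of all irreducible components of $V$ add
up to at most $2^r$.  By Chardin's bound~\cite{Cha89}, the polynomials of
degree at most $d$, restricted to an irreducible variety $C$ of dimension
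$n'$, form a space of dimension at most $\deg C\cdot\binom{d+n'}{n'}$.

A component $C$ that meets $Y$ has dimension at most $n$.  The polynomials
separating the points of $Y\cap C$ are linearly independent on $C$.  Hence
$|Y\cap C|\le\deg C\cdot\binom{d+n}n$, and we sum over $C$.
\end{proof}

We apply the lemma to one path of a tree with inputs $x_1,\ldots,x_n$.  Let
the path contain $L$ nonscalar operations and $T$ tests, and name the
nonscalar results $y_1,\ldots,y_L$.  Each satisfies an equation
$y_j=f_jg_j$ or $y_jg_j=f_j$, where $f_j$ and $g_j$ are affine forms in
$x,y_1,\ldots,y_{j-1}$.  These $L$ equations define the \emph{path variety} in
$\K^{n+L}$, and the outputs are affine forms in $(x,y)$.  On the open subset
where no divisor vanishes, $x$ determines $y$.  This subset has dimension at
most $n$, and every input that reaches the leaf lifts to a point of it.

The tests enter only through Kraft's inequality $\sum2^{-T}\le1$, where the
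sum is over the leaves.  It shows that, for any finite set of inputs on which
the tree does not fail, some leaf receives at least the fraction $2^{-T}$ of
the set, with $T$ the number of tests on the path to that leaf.

\begin{theorem}[Finite-domain lower bound]\label{thm:lower}
Let $G$ be a set of $q\ge m$ elements of any field $\K$.  Suppose that a tree
over $\K$ with arbitrary tests outputs the canonical pair for at least half of
the $m$-tuples of distinct elements of $G$.  Then its cost is at least
\[
  m\log\min\{m,q/m\}-9m.
\]
\end{theorem}

\begin{proof}
The bound is negative if $m<5$ or $q<5m$.  If $q>m^2$, averaging gives an
$m^2$-element subset of $G$ on which the hypothesis still holds.  So assume
$5m\le q\le m^2$, and put $k=\lfloor q/m\rfloor\le m$.

\emph{Choice of inputs.}
Call a tuple good if the tree is correct on it and $\deg t\ge m-2$.  By
Lemma~\ref{lem:degree}, the second condition fails for a fraction at most
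$(m-2)/(q-m+1)\le1/4$ of the tuples.  There are at least $(q/2)^m$ tuples of
distinct elements, so at least $\frac14(q/2)^m$ are good.

Fix a linear order on $G$.  For a tuple $a$, let $\rho_i\in\{1,\ldots,m\}$ be
the rank of $a_i$ among its entries, and call
$(\lceil\rho_1/k\rceil,\ldots,\lceil\rho_m/k\rceil)$ the \emph{type} of $a$.
There are at most $(2m/k)^m$ types.  Hence some leaf, with $L$ nonscalar
operations and $T$ tests on its path, is reached by a set $D$ of good tuples
of a single type with
\begin{equation}\label{eq:Dlower}
  |D|\ge2^{-T-2}\Bigl(\frac{kq}{4m}\Bigr)^m.
\end{equation}

\emph{The variety.}
Let $s$ and $t$ now denote the output polynomials at this leaf; their
coefficients are affine forms in $(x,y)$.  Introduce $m$ further coordinates
$z_j$ and put $F=X^m+\sum_{j<m}z_jX^j$.  Define $V$ by the $L$ path equations
and the $2m-1$ coefficient equations of
\[
  sF+tF'=1.
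\]
All have degree at most two in $(x,y,z)$.  Each $a\in D$ lifts to a point of
$V$ with $x=a$ and $F=Z$.  Let $Y$ be the set of these points.

The set $Y$ lies in the open subset $V^\circ$ of $V$ on which no divisor
vanishes and $\deg t\ge m-2$.  Two points of $V^\circ$ with the same $x$ have
the same $s$ and $t$, and these are coprime.  The difference $\Delta$ of their
polynomials $F$ satisfies $s\Delta=-t\Delta'$, so $t$ divides $\Delta$.  As
$\deg\Delta<m$, this confines $\Delta$ to a space of dimension at most two.
Thus $\dim V^\circ\le m+2$.

\emph{Separation.}
Fix $a\in D$ and let $S$ be its set of entries.  Cut $S$ into consecutive
blocks of size $k$, the last possibly shorter, and let $S_i$ be the block
containing $a_i$.  Each value $F(b)$ is an affine form in $z$, so
\[
  \prod_{b\in G\setminus S}F(b)\ \cdot\
  \prod_{i=1}^m\ \prod_{b\in S_i\setminus\{a_i\}}(x_i-b)
\]
has degree at most $q-m+m(k-1)\le2q-2m$.  It is nonzero at the lift of $a$.
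Let $a'\ne a$ belong to $D$.  If $a'$ has an entry outside $S$, the first
product vanishes at its lift.  Otherwise $a'$ is another ordering of $S$ of
the same type.  Then $a_i'\in S_i$ for every $i$, and the second product
vanishes.  Hence $Y$ is $(2q-2m)$-separated.

Lemma~\ref{lem:count} now gives
\[
 |D|\le2^{L+2m-1}\binom{2q}{m+2}
    \le2^{L+2m-1}\Bigl(\frac{2eq}m\Bigr)^{m+2}.
\]
Together with \eqref{eq:Dlower} and $q/m\le m$, this yields
\[
 2^{L+T}\ge\frac1{2(2em)^2}\Bigl(\frac k{32e}\Bigr)^m.
\]
Finally $k\ge\frac56\,q/m$, $\log(\frac65\cdot32e)<6.8$, and
$1+2\log(2em)<2.2m$ for $m\ge5$.
\end{proof}

By fixing the random choices, the theorem also bounds the worst-case cost of
randomized trees that err with probability at most $1/2$.  Its proof does not
need the pair to determine $Z$, so the family $X^p+cX+d$
of~\cite[Proposition~6.1]{Zeng} is no obstacle.

\section{A matching upper bound}\label{sec:upper}

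The pair depends only on the set of nodes, and one value $Z(\xi)$ at a
suitable constant $\xi$ distinguishes all $\binom qm$ sets.  Over the reals,
binary search with sign tests then finds the set, at a cost of
$m\log(q/m)+O(m)$ in all.  So the leading coefficient in
Theorem~\ref{thm:lower} cannot be increased for $q\le m^2$.

In a finite field we need a substitute for binary search.  We use the descent
of Pohlig and Hellman~\cite{PH78} on an auxiliary elliptic curve, as Maurer
and Boneh--Lipton do for black-box fields~\cite{Mau94,BL96}.  The order of the
curve need not be smooth.  A large smooth factor is enough, and such curves
exist unconditionally, a fact also exploited by Pomerance~\cite{Pom87}.

\begin{lemma}[Search by zero tests]\label{lem:search}
For every prime power $Q$ there is a tree over $\F_Q$, with one input and
$O(\log Q)$ total operations and zero tests on each path, in which distinct
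elements of $\F_Q$ reach distinct leaves.
\end{lemma}

\begin{proof}
Suppose a tree has computed $z_0,\ldots,z_h$, where $z_{j+1}=\phi_j(z_j)$ for
fixed maps $\phi_j$ with fibres of size at most nine, and $z_h$ is a known
constant.  It can then identify $z_{h-1},\ldots,z_0$ in turn, comparing each
with at most nine constants.  We call this a \emph{descent}; it takes $O(h)$
steps.

Let $p$ be the characteristic, and suppose first that $p\le3$.  Put
$V_0=\F_Q$.  Given a nonzero $\F_p$-subspace $V_j$, choose $0\ne v\in V_j$ and
put $\phi_j(X)=X^p-v^{p-1}X$ and $V_{j+1}=\phi_j(V_j)$.  The map $\phi_j$ is
$\F_p$-linear with kernel $\F_pv$.  After $\log_pQ$ steps the subspace is
zero, and a descent identifies the input.

Now let $p\ge5$.  We may assume that $Q$ exceeds an absolute constant, since
otherwise we compare the input with every element.  Put $\ell_+=2$ and
$\ell_-=3$, and let $n_\pm$ be the largest power of $\ell_\pm$ not exceeding
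$Q^{1/4}$.  The congruences
\[
  A\equiv Q+1\pmod{n_+},\qquad A\equiv-(Q+1)\pmod{n_-}
\]
have two solutions in $[0,2n_+n_-)$.  They differ by $n_+n_-$, so one of them
is prime to $p$; choose it.  For every integer $A$ prime to $p$ with
$|A|\le2\sqrt Q$, there is an elliptic curve over $\F_Q$ with $Q+1-A$ rational
points~\cite[Theorem~4.1]{Wat69}.  Write this curve as $E_+\colon Y^2=f(X)$
with $f$ cubic.  Its twist $E_-\colon\eta Y^2=f(X)$, where $\eta$ is a
nonsquare, has $Q+1+A$ rational points.  Thus $n_\pm$ divides
$|E_\pm(\F_Q)|$, and
\[
 |E_\pm(\F_Q)|=\ell_\pm^{h_\pm}c_\pm,\qquad
 \ell_\pm\nmid c_\pm,\qquad c_\pm\le4Q/n_\pm\le12Q^{3/4}.
\]

We attach to each $z\in\F_Q$ a label $\lambda(z)$ that a tree can identify in
$O(\log Q)$ steps.  Compute $d=f(z)$.  If $d=0$, the label is $0$.  Otherwise
find the sign $\epsilon=d^{(Q-1)/2}$.  The point $P=(z,1)$ lies on the curve
$dY^2=f(X)$, which is isomorphic over $\F_Q$ to $E_\epsilon$ by a scaling of
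$Y$.  On the former curve compute $R=c_\epsilon P$ and the points
$\ell_\epsilon^jR$ for $j\le h_\epsilon$.  This takes $O(\log Q)$
chord-and-tangent additions, whose exceptional cases are handled by zero
tests.  The last point is the origin, to which we give the abscissa $\infty$.
Multiplication by $\ell_\epsilon$ acts on abscissas by a rational map of
degree $\ell_\epsilon^2\le9$ that does not depend on $d$.  A descent therefore
identifies the abscissa $x(R)$, and we put $\lambda(z)=(\epsilon,x(R))$.

Multiplication by $c_\epsilon$ on $E_\epsilon(\F_Q)$ has a kernel of size
$c_\epsilon$, and at most two points share an abscissa.  So every fibre of
$\lambda$ has at most $24Q^{3/4}$ elements.  For $z\ne z'$ and uniformly
random $\alpha,\beta\in\F_Q$, the elements $\alpha z+\beta$ and
$\alpha z'+\beta$ are independent and uniform.  Their labels agree with
probability at most $24Q^{-1/4}$.  Since $Q^2(24Q^{-1/4})^9<1$ for large $Q$,
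there are nine fixed pairs $(\alpha_j,\beta_j)$ for which the labels
$\lambda(\alpha_jz+\beta_j)$ determine $z$.  The tree finds these nine labels.
\end{proof}

\begin{proposition}\label{prop:upper}
For every prime power $q\ge m$, a tree over $\Fbar_q$ computes the canonical
pair of any $m$ distinct nodes in $\F_q$ with $O(m\log(2q/m))$ total
operations and zero tests.
\end{proposition}

\begin{proof}
There are $N=\binom qm$ possible polynomials $Z$, and the difference of two of
them has fewer than $m$ roots.  Let $Q$ be the least power of $q$ exceeding
$mN^2$.  Then some $\xi\in\F_Q$ gives $N$ different values $Z(\xi)$.  Compute
$\prod_i(\xi-a_i)$ and identify it by Lemma~\ref{lem:search}.  The leaf
determines $Z$, so it can output the pair as a list of constants.  Since
$N\le(eq/m)^m$, we have $m+\log Q=O(m\log(2q/m))$.
\end{proof}

\section{Separation from evaluation and interpolation}\label{sec:separation}

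Evaluation and interpolation depend on the order of the nodes.  They remain
hard when the set of nodes, and with it the pair, is known in advance.

\begin{proposition}\label{prop:eval}
Let $S$ be an $m$-element subset of any field $\K$.  There is a finite set
$\mathcal P$ of polynomials of degree less than $m$, with coefficients in the
subfield generated by $S$, with the following property.  A tree with arbitrary
tests that solves evaluation, or one that solves interpolation, for all
orderings of $S$ and all $P\in\mathcal P$ has cost at least
$\frac12m\log m-O(m)$.
\end{proposition}

\begin{proof}
Put $k=\lceil\sqrt m\,\rceil$ and fix a $k$-element subset $U$ of $S$.  Let
$\mathcal P$ consist of the polynomials of degree less than $m$ that map $S$
into $U$ and take no value more than $k$ times on $S$.  The $k^m$ maps
$S\to U$ have at most $(m+1)^k$ vectors of fibre sizes.  A most frequent
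vector is balanced, so its entries are at most $\lceil m/k\rceil\le k$.  Hence
$|\mathcal P|\ge k^m(m+1)^{-k}\ge k^m2^{-O(m)}$.

For evaluation, fix one $P\in\mathcal P$ and treat its coefficients as
constants.  Some leaf, with path parameters $L$ and $T$, receives at least
$2^{-T}m!$ orderings.  Let the affine forms $v_1,\ldots,v_m$ be its outputs.
On the path variety, an ordering $a$ is separated from the others by
\begin{equation}\label{eq:separator}
 \prod_{i=1}^m\Biggl(\ \prod_{u\in U\setminus\{P(a_i)\}}(v_i-u)
 \prod_{\substack{b\in S\setminus\{a_i\}\\P(b)=P(a_i)}}(x_i-b)\Biggr),
\end{equation}
which has degree at most $2m(k-1)$.  Lemma~\ref{lem:count} with $n=m$ gives
\[
  2^{-T}m!\le2^L\binom{2mk}m\le2^L(2ek)^m.
\]

For interpolation the input variables are $(x,v)$.  There are
$m!\,|\mathcal P|$ different inputs $(a,(P(a_i))_i)$, and some leaf receives
at least the fraction $2^{-T}$ of them.  Let $F$ be its output polynomial.
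Multiply \eqref{eq:separator} by
\[
  \prod_{b\in S}\ \prod_{u\in U\setminus\{P(b)\}}(F(b)-u).
\]
The new factor is nonzero at those of our inputs that come from $P$ and zero
at the others.  So the lifted inputs are $3m(k-1)$-separated, and
Lemma~\ref{lem:count} with $n=2m$ gives
\[
 2^{-T}m!\,|\mathcal P|\le2^L\binom{3mk}{2m}\le2^L(3ek/2)^{2m}.
\]
In both cases $L+T\ge\log m!-m\log k-O(m)=\frac12m\log m-O(m)$.
\end{proof}

\begin{theorem}[Field-size threshold]\label{thm:main}
Uniformly for $m\ge2$ and prime powers $q\ge m$,
\begin{gather*}
 \B_q(m)+m=\Theta\bigl(m\log(2\min\{m,q/m\})\bigr),\\
 \E_q(m)+m=\Theta(m\log m),\qquad \I_q(m)+m=\Theta(m\log m).
\end{gather*}
Along a sequence with $m\to\infty$, the three quantities have the same order
if and only if $\liminf\,(\log q)/(\log m)>1$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $G=\F_q$ and
Proposition~\ref{prop:eval} with $S\subset\F_q$.  The upper bounds are
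Proposition~\ref{prop:upper} and \eqref{eq:classical}.
\end{proof}

Proposition~\ref{prop:eval} also limits the equivalence in characteristic
zero.  For $m\ge3$, let $C_m\subset\CC^m$ be the set of ordered tuples of
roots of the polynomials
\[
  Z_c=X^m-mX+(m-1)c,\qquad c^{m-1}\ne1.
\]
An SLP is \emph{generic on $C_m$} if it is defined and correct on a nonempty
Zariski-open subset of $C_m$, or of $C_m\times\CC^m$ in the case of evaluation
and interpolation.

\begin{corollary}\label{cor:curve}
The set $C_m$ is an irreducible curve.  An SLP with $O(m)$ total operations
computes the canonical pair on all of $C_m$.  Every SLP for evaluation or
interpolation that is generic on $C_m$ has $\Omega(m\log m)$ nonscalar
operations.
\end{corollary}

\begin{proof}
The roots of $Z_c'$ are the $(m-1)$st roots of unity $\zeta$.  They are
simple, and $Z_c(\zeta)=(m-1)(c-\zeta)$.  So $Z_c$ is squarefree for
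$c^{m-1}\ne1$, and the monodromy about each excluded value of $c$ is a
transposition.  These transpositions generate a transitive group, because
$Z_c$ is irreducible over $\CC(c)$.  The group is therefore the full symmetric
group.  Thus $C_m$ is a connected unramified cover of the punctured $c$-line,
and is irreducible.

Compute $c=(ma_1-a_1^m)/(m-1)$ and $H=\sum_{j=0}^{m-2}c^{m-2-j}X^j$.  We have
$Z_c-XZ_c'/m=-(m-1)(X-c)$ and $(X-c)H=X^{m-1}-c^{m-1}$.  Substitution in
\eqref{eq:bezout} shows that
\[
 s=\frac H{(m-1)(c^{m-1}-1)},\qquad
 t=\frac{m-1-XH}{m(m-1)(c^{m-1}-1)} .
\]
These formulas take $O(m)$ operations.

Now let an SLP for evaluation or interpolation be valid on a nonempty open set
$\mathcal O\subset C_m\times\CC^m$.  The projection of $\mathcal O$ omits only
finitely many points of $C_m$.  It therefore contains every ordering $a$ of
the root set $S$ of some $Z_c$, and each slice
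$\{u:(a,u)\in\mathcal O\}$ is open and dense.  Proposition~\ref{prop:eval}
involves finitely many inputs $(a,u)$.  For all of them, a general constant
vector $u_0$ has $(a,u_0)\in\mathcal O$ and $(a,u+u_0)\in\mathcal O$.  Both
problems are linear in $u$, so two runs of the SLP and a subtraction solve
these instances.  Hence the SLP has at least $\frac14m\log m-O(m)$ nonscalar
operations.
\end{proof}

The Fourier transform of the recent preprint~\cite{OpenAI} gives
$\M_\CC(m)=o(m\log m)$.  Granting that result, which we use nowhere else, the
equivalence of~\cite[Theorem~4.1]{Zeng} fails on $C_m$ for total operation
counts as well.

\section{Programs without branching}\label{sec:slp}

The tree of Proposition~\ref{prop:upper} stores its answers at the leaves.  We
now compute them instead.  The program encodes the set of nodes by one value
of $Z'/Z$, as in logarithmic-derivative lookup arguments~\cite{Hab22}, and
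decodes it with the Frobenius map.  In characteristic $p$, the logarithmic
derivative determines $Z$ only up to $p$th powers.  We supply the missing
information by about $m/p$ values of $Z$.  They come from the identity
$Z(\xi^q)=Z(\xi)^q$, which also underlies the Frobenius FFT~\cite{HL17}.

\begin{theorem}[Branch-free upper bound]\label{thm:slp}
Let $q\ge m$ be a power of the prime $p$.  An SLP over $\Fbar_q$ computes $Z$
and the canonical pair, for every tuple of $m$ distinct nodes in $\F_q$, with
\[
  O\bigl(q\log p+(m/p)\log q\bigr)
\]
nonscalar operations.  For $q=p^p$ this is $O(q\log\log q)$.
\end{theorem}

\begin{proof}
For $b\in\F_q$, let $\chi_b$ be $1$ if $b$ is a node and $0$ otherwise.

\emph{The indicator vector.}
Choose a constant $\theta$ of degree $q$ over $\F_q$ and put
$\theta_b=1/(\theta-b)$.  The $\theta_b$ are linearly independent over $\F_p$.
Indeed, clearing denominators in a nontrivial relation would give a nonzero
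polynomial over $\F_q$ of degree less than $q$ with root $\theta$.  By Moore's
criterion~\cite[Lemma~3.51]{LN97}, this independence is equivalent to
invertibility of the matrix $(\theta_b^{p^j})_{0\le j<q,\,b\in\F_q}$.

Compute $y=\sum_i1/(\theta-a_i)$ with $m$ divisions.  Then compute $y^{p^j}$
for $j<q$ with $O(q\log p)$ multiplications.  Because $\chi_b\in\F_p$,
\[
  y^{p^j}=\sum_{b\in\F_q}\chi_b\,\theta_b^{p^j}.
\]
A constant linear map now yields every $\chi_b$, at no nonscalar cost.

\emph{Conjugate values.}
Put $n=\lceil(m+1)/p\rceil+1$ and choose a constant $\xi$ of degree $n$ over
$\F_q$.  Its conjugates $\xi_j=\xi^{q^j}$, $0\le j<n$, are distinct and lie
outside $\F_q$.  Compute $Z(\xi)=\prod_i(\xi-a_i)$, and then
$Z(\xi_{j+1})=Z(\xi_j)^q$ for successive $j$.  This takes $O(m+n\log q)$
multiplications.

\emph{Taylor expansions.}
Modulo $x^p$, the logarithm and exponential series truncated below degree $p$
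are inverse isomorphisms between the multiplicative group $1+(x)$ and the
additive group $(x)$.  Apply them to
$Z(\xi_j+x)=Z(\xi_j)\prod_i(1+x/(\xi_j-a_i))$ to obtain
\[
 Z(\xi_j+x)\equiv Z(\xi_j)\,
 \exp\Biggl(\sum_{l=1}^{p-1}\frac{(-1)^{l-1}x^l}{l}
      \sum_{b\in\F_q}\frac{\chi_b}{(\xi_j-b)^l}\Biggr)\pmod{x^p}.
\]
The coefficients inside the exponential are constant linear combinations of
the $\chi_b$.  Each expansion therefore takes $O(p)$ nonscalar operations, and
all of them together take $O(np)=O(m+p)$.

\emph{Recovery.}
We now know $Z$ modulo each $(X-\xi_j)^p$, and $np>m$.  Hermite interpolation
at the constants $\xi_j$ is a constant linear map, so it gives $Z$ at no
nonscalar cost.  Lemma~\ref{lem:complement} gives the pair with $O(q)$ further
nonscalar operations.  The stated bound follows from $m,p\le q$ and
$n\le m/p+3$.  If $q=p^p$, then $(\log q)/p=\log p\le\log\log q$.
\end{proof}

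The bound is $o(m\log m)$ along any sequence with $q=O(m)$, $p\to\infty$ and
$p=m^{o(1)}$.  By Proposition~\ref{prop:eval}, the pair is then strictly
easier than evaluation and interpolation in the nonscalar measure for SLPs.

Theorem~\ref{thm:slp} does not charge for its linear maps.  Conjugate values
alone give a bound that charges for everything.

\begin{proposition}\label{prop:total}
For every prime power $q\ge m$, an SLP over $\Fbar_q$ computes the canonical
pair of any $m$ distinct nodes in $\F_q$ with $O(q\log q)$ total operations.
\end{proposition}

\begin{proof}
The pair is constant if $m=q$, so let $m<q$.  Take a generator $g$ of
$\F_q^\times$ and a constant $\xi$ with $\xi^{q-1}=g$.  Then
$\xi^{q^j}=g^j\xi$, so $Z(g^j\xi)=Z(\xi)^{q^j}$.  In $O(q\log q)$ operations
we obtain the values of $Z(\xi X)-(\xi X)^m$ at all $q-1$ powers of $g$.  This
polynomial has degree less than $q-1$, so an inverse Fourier transform gives
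its coefficients, and hence those of $Z$.  The transform is an evaluation on a
geometric progression and takes $O(\M_{\Fbar_q}(q))$ operations~\cite{BS05}.
Lemma~\ref{lem:complement} finishes the computation.
\end{proof}

\section{Consequences and remaining questions}\label{sec:conclusion}

The lower bound $m\log m-O(m)$ of~\cite{Zeng} holds in every characteristic,
with branching, as soon as the nodes range over $m^2$ values.  Its order
persists down to $m^{1+\varepsilon}$ values for every fixed $\varepsilon>0$.
In that range the complexity over $\F_q$ is $\Theta(m\log m)$ whether the
constants come from $\F_q$ or from its closure.  For $q=m^{1+o(1)}$, both the
$\Omega(m\log m)$ bound and the equivalence are false for trees over
$\Fbar_q$.  Table~\ref{tab:bounds} collects the bounds.

Two questions remain for $m$ near $q/2$.  We do not know whether cost
$o(m\log m)$ is possible with constants from $\F_q$ only.  By
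Proposition~\ref{prop:upper}, a negative answer for trees would need an
argument that does not survive extension of the field.  We also do not know
whether an SLP over $\Fbar_q$ can reach $O(m)$ nonscalar operations.  The
question in~\cite{Zeng} of $O(m\log m)$ total operations over all fields is
not decided here.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.37\textwidth}
                    >{\raggedright\arraybackslash}p{0.33\textwidth}
                    >{\raggedright\arraybackslash}p{0.23\textwidth}@{}}
\toprule
Nodes and model & Canonical pair & Evaluation and interpolation \\
\midrule
Any $q$-element set; arbitrary tests
  & $\ge m\log\min\{m,q/m\}-9m$ & $\ge\frac12m\log m-O(m)$ \\
$\F_q$; trees over $\Fbar_q$, up to an additive $O(m)$
  & $\Theta(m\log(2\min\{m,q/m\}))$ & $\Theta(m\log m)$ \\
$\F_q$ with $q=p^p=O(m)$; SLPs over $\Fbar_q$
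  & $O(m\log\log m)$ & $\Theta(m\log m)$ \\
The curve $C_m$; generic SLPs over $\CC$
  & $O(m)$ & $\Theta(m\log m)$ \\
\bottomrule
\end{tabular}
\caption{Numbers of nonscalar operations and tests.}
\label{tab:bounds}
\end{table}

\section*{Disclosure}

This paper was written by a language model.  No machine computation was used;
the results rest on the proofs above and on the cited theorems.

\end{document}
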